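# Exact Whole-Body LQR Steps on Kinematic Trees with the Optimal Worst-Case Arithmetic Exponent, and a Clique Barrier for Feedback Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the arithmetic exponent of the linear quadratic regulator (LQR) problem solved in each Newton or Gauss–Newton step of whole-body trajectory optimization. Consider a kinematic tree with $n$ links, $m$ link-wise equality constraints per time step, link-wise costs and horizon $T$. Let $N=n+m$ and $w=\min(N,T)$. Dynamic programming over links and time together computes the exact step in $O(NTw)$ operations, against $O(TN^3)$ for the Riccati recursion. With fast matrix multiplication the cost is $O(NTw^{\omega-2+\epsilon})$, where $\omega$ is the exponent of matrix multiplication. We prove a matching $\Omega(nTw^{\omega-2})$ lower bound for exact algorithms that use the four arithmetic operations and comparisons. It holds with $m=0$ and diagonal weights, for planar arms at every horizon. For $T\ge n$ it holds for every fully actuated tree of one-degree-of-freedom joints attached to a fixed base by a single joint. Finally, for a train of carts with $T=n$, approximating the feedback gains or the optimal expected cost to inverse-polynomial accuracy is at least as hard as counting 4-cliques. Under the standard clique hypotheses, feedback synthesis is therefore polynomially more expensive than computing the optimal trajectory.

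## I. Introduction

Robot dynamics algorithms have had linear complexity since the 1970s. Sathya, Bruyninckx, Decré and Pipeleers [1] explain this efficiency through optimal control: Gauss' principle on a kinematic tree is an LQR problem whose stages are the links. From this observation, which goes back to Popov and Vereshchagin, they obtain $O(n+m)$ constrained dynamics solvers. Their leading motivation is model predictive control (MPC).

However, an MPC solver does not inherit this complexity. It solves a second LQR problem, whose stages are time steps, and treats the robot as a dense system. Each stage then costs $O((n+m)^3)$ operations. For large robots this term dominates however quickly the dynamics are evaluated.

The connection in [1] thus shows that whole-body MPC consists of two nested LQR problems, and it raises the question of what they cost when solved together. We answer this question for exact algorithms, up to an arbitrarily small change in the exponent. We also give evidence that the answer depends on whether one wants the optimal trajectory or the optimal feedback law.

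### A. Related work

Stagewise Newton methods [2], Riccati-based MPC solvers [3], differential dynamic programming (DDP) [4] and iterative LQR (iLQR) are linear in the horizon and cubic in the stage dimension. Recent work exploits structure within the stage matrices [5] or develops square-root variants [6], but keeps the recursion over time.

For cascades of subsystems, one can instead recurse along the cascade, at a cost linear in its length and cubic in the horizon [7]. Choosing the better of the two directions gives $O(NTw^2)$. Sparse link-level formulations of robot optimal control appear in [8], [9]. We are not aware of a bound below $O(NTw^2)$ stated for them, or of a nontrivial lower bound.

Our solver is an instance of nested dissection [10], [11], whose variants for indefinite or singular matrices are known [12], [13]. Exposing sparsity by keeping intermediate variables is also known [14], and our tree partition is the one used in top trees [15]. For a serial chain the resulting graph is a grid, and the operation count is essentially that of [10].

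The classical lower bound for grids [16] covers Gaussian elimination only. To cover arbitrary rational algorithms we adapt an argument of Andrews [17], building on [18], which shows that multiples of a determinant are as hard to evaluate as matrix products. Reading triangle counts from traces of matrix functions is an idea from [19]. We show that a single Riccati recursion does this for all vertex neighborhoods of a graph.

### B. Contributions

*1) A solver over links and time:* Theorem 1 computes the exact step on any kinematic tree with link-wise costs and equality constraints. It allows floating bases, indefinite Hessians and redundant constraints. With ordinary matrix multiplication, the costs compare as follows.

| Elimination order | First solve | Each further right-hand side |
|---|---|---|
| Over time (Riccati) | $O(TN^3)$ | $O(TN^2)$ |
| Over links | $O(NT^3)$ | $O(NT^2)$ |
| Over both (Theorem 1) | $O(NTw)$ | $O(NT\log 2w)$ |

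*2) A matching lower bound:* Theorem 2 shows that no exact rational algorithm has a better worst-case exponent, even with code generated for one robot. In particular, an exact $(nT)^{1+o(1)}$ solver exists if and only if $\omega=2$.

*3) A barrier for feedback:* Theorem 3 reduces 4-clique counting to approximating the LQR gains, or the expected cost, of a train of carts with $T=n$. Under the clique hypotheses, these tasks cannot share the speed-up of Theorem 1.

### C. Organization

Section II gives the background. We derive the solver in Section III and interpret it physically in Section IV. Section V proves the lower bound and Section VI treats feedback. Section VII discusses limitations and Section VIII concludes.

## II. Background

### A. Notation and convention

Link $i$ has joint coordinates $q_i$, joint torques $\tau_i$ and motion subspace $S_i$. The joint-space inertia matrix is $M$. A subscript $t\in\{1,\dots,T\}$ denotes the time step. Throughout, $N:=n+m$ and $w:=\min(N,T)$.

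We write $\theta\in(2,3]$ for any exponent such that $b\times b$ matrices can be multiplied in $O(b^\theta)$ operations. The ordinary algorithm has $\theta=3$, and $\omega$ is the infimum of all such $\theta$.

An *exact algorithm* is a finite computation tree that uses $+,-,\times,\div$, real constants and comparisons. Its cost is the largest number of arithmetic operations on a path. In the lower bound, it may depend arbitrarily on the robot and on $T$.

### B. Preliminaries

The *border rank* of a bilinear map is the least $r$ such that the map is a limit of sums of $r$ rank-one bilinear maps. We use four published results.

- **Echelon form** [20, Ch. 16]. For a matrix $A$ with $O(b)$ rows and columns, an invertible $U$ such that $UA$ is in row echelon form can be computed in $O(b^\theta)$ operations.
- **Baur–Strassen** [21]. Count linear combinations as free. If a polynomial can be computed with $R$ multiplications, then its gradient can be computed with $3R$.
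- **Schönhage** [22]. For $s\ge2$, the bilinear map consisting of $k$ independent products of $s\times s$ matrices has border rank at least $ks^\omega$.
- **Borel** [23]. A connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point.

The *clique hypotheses* [24], which we need only for cliques of size four, concern graphs with $\nu$ vertices. They state that for no $\epsilon>0$ can a 4-clique be detected in time $O(\nu^{4\omega/3-\epsilon})$, or in time $O(\nu^{4-\epsilon})$ by a combinatorial algorithm. The latter is the usual informal term for algorithms that avoid fast matrix multiplication. These unproved hypotheses are used only to interpret Theorem 3.

## III. Derivation of the solver

### A. Problem formulation

We consider

$$
\text{minimize}\quad \sum_{t=1}^{T}\sum_i \ell_{it}
\qquad\text{subject to}\quad c_{it}=0\quad\text{for all } i,t. \tag{1}
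$$

The decision variables are the joint positions, velocities, accelerations and torques, and the contact forces. Each $\ell_{it}$ and $c_{it}$ depends on one link and its parent, at steps $t-1$ and $t$. It may involve their joint variables, poses, spatial velocities, accelerations and forces. The constraints include the initial state, the integrator, the equations of motion, unactuated joints, and $m$ further scalar constraints per step, such as contacts and tasks.

Let $z$ collect the decision variables and Lagrange multipliers, and let $\mathcal L(z)$ be the Lagrangian. The Newton step solves

$$
\nabla^2\mathcal L(z)\,\delta z=-\nabla\mathcal L(z). \tag{2}
$$

This is the optimality system of an equality-constrained LQR problem with dense stage matrices.

We now state the structure that we need. Attach each of the $m$ constraints to its link as a leaf. Replace each link with more than two children by a chain of massless copies. This gives a tree with $O(N)$ nodes and degree at most three.

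A *site* is a pair of a node and a time step. The distance between two sites is the larger of their tree distance and their time difference. We call the problem *local* if

$$
\mathcal L(z)=L(z,x(z)),\qquad x=\phi(z,x), \tag{3}
$$

where the following conditions hold.

1. Each site holds $O(1)$ components of $z$, $O(1)$ auxiliary variables $x$ and $O(1)$ summands of $L$.
2. In some ordering of $x$, each component of $\phi$ depends only on $z$ and on earlier components of $x$.
3. Each summand of $L$ and each component of $\phi$ is twice continuously differentiable, and involves only sites within distance one of its own. Its value and first two derivatives cost $O(1)$ operations.

Problem (1) is local: $x$ consists of the link quantities computed by the two Newton–Euler sweeps at each time step.

**Remark 1.** Forward dynamics formulations based on the articulated body algorithm, or on the soft-constraint solver of [1], are also local. So are center-of-mass and total-momentum terms, which one more backward sweep accumulates. Linearizing $\phi$, the constraints and the cost residuals preserves locality, so Gauss–Newton steps are included.

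### B. An equivalent sparse system

Introduce multipliers $p$ for the recursion in (3):

$$
\hat L(z,x,p):=L(z,x)+p^\top(\phi(z,x)-x).
$$

The equations $\nabla_p\hat L=0$ and $\nabla_x\hat L=0$ are triangular. They determine $x(z)$ and $p(z)$ in $O(NT)$ operations, and at these values

$$
\nabla\hat L(z,x(z),p(z))=(\nabla\mathcal L(z),0,0).
$$

Differentiating this identity gives

$$
\nabla^2\hat L\;(\delta z,\;x'\delta z,\;p'\delta z)=(\nabla^2\mathcal L\,\delta z,\;0,\;0). \tag{4}
$$

The $(x,p)$ block of $\nabla^2\hat L$ has the form

$$
\begin{bmatrix} * & (\partial_x\phi-I)^\top\\ \partial_x\phi-I&0\end{bmatrix},
$$

which is invertible because $\partial_x\phi$ is strictly triangular. Now consider

$$
\nabla^2\hat L\;(\delta z,\delta x,\delta p)=-(\nabla\mathcal L,0,0). \tag{5}
$$

Its last two block rows force $\delta x=x'\delta z$ and $\delta p=p'\delta z$. By (4), its solutions therefore correspond one-to-one to those of (2).

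System (5) has $O(1)$ equations and unknowns per site. Each equation involves only sites within distance two of its own.

### C. Partitioning the tree

A *cluster* is either a single node, or a connected set of nodes with at most two edges leaving it.

**Lemma 1.** Every cluster $C$ with at least two nodes can be partitioned into at most eight clusters of size at most $|C|/2$.

*Proof.* Let $c$ be a centroid of $C$, so that all components of $C\setminus\{c\}$ have size at most $|C|/2$. If at most one edge leaves $C$, take $\{c\}$ and these components.

Otherwise, let $u,v\in C$ be the endpoints of the two leaving edges. Let $c'$ be the node common to the three paths between $u$, $v$ and $c$. Take $\{c\}$, $\{c'\}$ and the at most six components of $C\setminus\{c,c'\}$.

If $c\ne c'$, a component adjacent to both contains neither $u$ nor $v$, since their paths to $c$ pass through $c'$. Any other component has exactly one edge to $\{c,c'\}$. It cannot contain both $u$ and $v$, since their connecting path passes through $c'$. In both cases at most two edges leave the component. ∎

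Apply Lemma 1 recursively, starting from the whole tree. This hierarchy depends only on the tree and is computed once. Pad $T$ to a power of two with empty sites, and define

$$
\sigma(C):=2^{\lceil\log_2|C|\rceil},\qquad h(C):=\min(\sigma(C),T).
$$

### D. Dynamic programming solution

A *region* is a set of sites $C\times J$, where $C$ is a cluster and $J$ is a dyadic time interval with $|J|\ge h(C)$. An unknown is *interior* to a region if every site within distance two of its own lies in the region. The other unknowns within distance two of the region are its *boundary* unknowns.

A boundary unknown lies near one of the at most three edges leaving $C$, or near an end of $J$ that is not an end of the horizon. There are $O(|J|)$ unknowns of the first kind. There are $O(|C|)$ of the second kind, and these occur only if $|J|<T$, in which case $|C|\le|J|$. Hence

$$
\text{the region } C\times J\text{ has }O(|J|)\text{ boundary unknowns.} \tag{6}
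$$

We summarize each region by a *message*. This is a linear system in the boundary unknowns, with no more rows than unknowns. Its solutions are exactly the boundary values for which the region's equations can be satisfied by some interior values.

Suppose that a region is partitioned into $O(1)$ regions whose messages are known. An interior unknown of one part does not occur in the equations of another part. Stacking the messages therefore describes the union exactly.

Order the columns of the stacked system so that the newly interior unknowns come first, and compute an echelon form. It has three kinds of rows.

- Rows with an interior pivot can be satisfied for any boundary values. They are stored for back-substitution.
- Rows with a boundary pivot contain no interior unknowns. They form the new message.
- Zero rows are dropped. If one has a nonzero right-hand side, (5) is inconsistent and we stop.

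We call this step a *merge*. The same step, applied to the equations of one site, starts the recursion.

By (6), a merge that produces $C\times J$ costs $O(|J|^\theta)$ operations. Storing its transformation, applying it to another right-hand side and back-substituting each cost $O(|J|^2)$.

**Remark 2.** No submatrix has to be invertible. As in the early multiplier elimination of [1], constraints that cannot yet be resolved are passed on, and their number is bounded by the dimension of the interface.

### E. Algorithm

**Algorithm 1: LQR solver over links and time**

*Assembly*

1. Compute $x(z)$, $p(z)$ and the entries of (5).

*Backward sweep*

2. Compute the message of each site.
3. For each cluster $C$ with at least two nodes, after its parts have been processed:
   - for each part $C'$, merge pairs of adjacent time intervals until their length has grown from $h(C')$ to $h(C)$;
   - on each dyadic interval of length $h(C)$, merge the parts of $C$.
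4. For the whole tree, merge pairs of adjacent time intervals until one remains.

*Forward sweep*

5. Back-substitute in the reverse order, setting interior unknowns without a pivot to zero. Return $\delta z$.

The final region has no boundary unknowns, so correctness follows by induction over the merges.

### F. Computational complexity

For a cluster with $h(C)=h$, step 3 performs $O(T/g)$ merges on intervals of each dyadic length $g\le h$. Its cost is

$$
O\Big(\sum_{g\le h}\frac Tg\,g^\theta\Big)=O(Th^{\theta-1}).
$$

The value of $\sigma$ at least halves from a cluster to its parts. Clusters with the same $\sigma$ are therefore disjoint, and there are $O(N/\sigma)$ of them. Summing over the powers of two $\sigma=O(N)$ gives

$$
O\Big(\sum_{\sigma\le T}NT\sigma^{\theta-2}+\sum_{\sigma>T}\frac{NT^\theta}{\sigma}\Big)=O(NTw^{\theta-2}). \tag{7}
$$

Step 4 is needed only when $T$ exceeds the number of nodes. No edge leaves the whole tree, so each of its $O(T/N)$ merges involves $O(N)$ unknowns. Their total cost $O(TN^{\theta-1})$ is within (7).

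Replacing $\theta$ by $2$ in these sums gives $O(NT\log2w)$. We have proved the following.

**Theorem 1.** *For every local problem, Algorithm 1 returns a solution of (2), or reports that none exists, in $O(NTw^{\theta-2})$ operations. It stores $O(NT\log2w)$ numbers, and each further right-hand side costs $O(NT\log2w)$ operations.*

## IV. Physical interpretation

A robot's motion can be cut in two directions. A cut at one instant exposes the state of every link, and the Riccati matrix summarizes what lies beyond it. A cut through one joint exposes the history of the motion and force at that joint. For a single time step, the articulated body inertia summarizes what lies beyond this cut.

Recursing in one direction carries a cut of size $N$ or $T$ through the entire computation. Algorithm 1 instead describes about $h$ links over about $h$ steps by a relation among $O(h)$ quantities: their initial and final states and costates, and the histories at their attachment joints. It forms large relations only a few times.

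The saving has a price. The gain at time $t$ is a property of the tail $[t,T]$, and most tails are never formed. Section VI shows that this price is probably unavoidable.

## V. A matching lower bound

### A. Problem formulation

Take a fully actuated tree with one-degree-of-freedom joints, in which only link 1 is attached to the fixed base. Linearize it at rest, without gravity and with unit time step:

$$
M(q_t-2q_{t-1}+q_{t-2})=\tau_t,\qquad q_0=q_{-1}=0. \tag{8}
$$

Choose $k_i\in\mathbb R^6$ with $k_i^\top S_1=1$ and $k_i^\top S_i\ne0$, which is always possible. The tracked output of link $i$ is one component of its displacement,

$$
y_i:=k_i^\top\sum_{j\text{ on the path from }1\text{ to }i}S_jq_j .
$$

The map $q\mapsto y$ is triangular and invertible. We minimize

$$
\sum_{i,t}\Big[\alpha_{it}(y_{it}-r_{it})^2+\beta_{it}(y_{it}-y_{i,t-1})^2+\gamma_{it}(q_{it}-q_{i,t-1})^2+\rho_{it}\tau_{it}^2\Big]. \tag{9}
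$$

The inputs are the positive weights $\alpha,\beta,\gamma,\rho$ and the references $r$. The output is the optimal torque sequence. With velocities as additional unknowns, this is a local problem with $m=0$.

A *segment* is a set of links with a distinguished top link, such that the joint coordinates of its other links are linear functions of the differences $y_i-y_j$ within the set. We use two cases.

- **(a)** In any tree as above, a connected set containing link 1 is a segment. Indeed, the differences $y_i-y_1$ depend triangularly and invertibly on its other joint coordinates.
- **(b)** In a planar revolute arm, choose the absolute link angles as outputs. Then $q_i=y_i-y_{i-1}$, and every run of consecutive links is a segment.

Assume $w\ge7$, and set $s:=\lfloor(w-1)/3\rfloor$ and $b:=3s$. A *tile* is a segment of $b+1$ links over $b+1$ consecutive time steps. In case (a) with $T\ge n$, and in case (b) for every $T$, we can choose

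$$
k=\Omega(nT/w^2) \tag{10}
$$

disjoint tiles.

### B. The denominator of an exact algorithm

The torques and the outputs $y\in\mathbb R^{nT}$ are related by a fixed invertible linear map. In the coordinates $y$, the optimality condition is

$$
Gy=\operatorname{diag}(\alpha)\,r,
$$

where $G$ is a sum of fixed rank-one matrices, each multiplied by one weight.

Suppose that an exact algorithm has cost $R$. It has finitely many paths, so one path is followed on a nonempty open set of inputs. Along this path, represent every value by a numerator and a denominator. This takes at most three multiplications per operation.

Multiplying the at most $R$ nonconstant output denominators gives a nonzero polynomial $Q$, computed with at most $4R$ multiplications. For some polynomial vector $Y$,

$$
GY=Q\operatorname{diag}(\alpha)\,r. \tag{11}
$$

This polynomial identity holds on an open set, and hence for all complex inputs.

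Take complex weights with $\det G=0$ and all $\alpha_{it}\neq0$. For almost every $r$, the vector $\operatorname{diag}(\alpha)r$ lies outside the range of $G$. By (11), $Q$ then vanishes for every $r$.

Now fix $r$ so that $Q$ remains a nonzero polynomial in the weights. By Hilbert's Nullstellensatz,

$$
\det G\quad\text{divides a power of}\quad Q\prod_{i,t}\alpha_{it}. \tag{12}
$$

Let $\mathcal P$ consist of the limits of complex polynomials of degree at most $\deg Q$ that can be computed with $4R$ multiplications and free linear combinations. It is closed under limits, scaling, adding constants and affine substitutions. For a fixed set of variables it is the closure of a constructible set, and is therefore Zariski closed.

### C. Locking the joints

Index the sites of a tile by $(i,j)\in\{0,\dots,b\}^2$, where $i=0$ is the top link and $j$ is time. Call the following weights *heavy*:

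- in each tile, $\gamma_{ij}$ for $i,j\ge1$, and $\alpha_{00}$;
- every $\alpha_{it}$ outside the tiles.

The linear forms that they penalize are independent. They vanish exactly when $y=0$ outside the tiles and, within each tile,

$$
y_{ij}=\xi_i+\eta_j,\qquad \xi_0=\eta_0=0. \tag{13}
$$

Physically, the segment holds a posture $\xi$ while it moves as one body along $\eta$.

Give each tile its own $b\times b$ matrix $X$ of variables, and substitute

$$
\alpha_{ij}=X_{ij},\qquad
\alpha_{i0}=\varepsilon u-\sum_{j=1}^bX_{ij},\qquad
\alpha_{0j}=\varepsilon u-\sum_{i=1}^bX_{ij}\qquad(i,j\ge1).
$$

Replace each heavy weight by $u/\varepsilon$ and each remaining weight by $\varepsilon u$. Every occurrence of $u$ is a separate new variable. For $\varepsilon\ne0$ this is an invertible linear change of variables.

At $\varepsilon=0$, the terms that are not heavy restrict on (13) to the quadratic form $2\xi^\top X\eta$ in each tile. Its determinant is $\pm(\det X)^2$. Using the heavy forms as part of a coordinate system shows that the lowest-order coefficient of $\det G$ in $\varepsilon$ is a nonzero constant times

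$$
\prod_{\text{heavy}}u\ \prod_{\kappa=1}^k(\det X_\kappa)^2 .
$$

Taking lowest-order coefficients preserves products, and hence the divisibility (12). The lowest-order coefficient of each $\alpha_{it}$ is linear. The polynomials $\det X_\kappa$ are distinct and irreducible, of degree $b>1$. Their product must therefore divide the lowest-order coefficient of $Q$.

That coefficient belongs to $\mathcal P$. Fixing the variables $u$ generically, we conclude that

$$
\mathcal P\text{ contains a nonzero multiple of }\prod_{\kappa=1}^k\det X_\kappa. \tag{14}
$$

### D. From determinants to matrix products

The next lemma is the argument of [17], applied to $k$ determinants at once.

**Lemma 2.** Statement (14) implies $24R\ge ks^\omega$.

*Proof.* The multiples in (14), taken up to scale, form a nonempty projective variety. It is preserved by the substitutions $X_\kappa\mapsto L_\kappa X_\kappa U_\kappa$, with invertible lower triangular $L_\kappa$ and upper triangular $U_\kappa$. By Borel's theorem it contains a polynomial $Q_0$ that these substitutions only rescale.

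The scale factor is a character of the group, and so a Laurent monomial in the diagonal entries. Let $\Delta_i$ denote the leading principal minor of order $i$. The LU decomposition then gives, after normalization,

$$
Q_0=\prod_{\kappa=1}^k\prod_{i=1}^b\Delta_i(X_\kappa)^{e_{\kappa i}} .
$$

The minors are distinct irreducible polynomials. Hence all $e_{\kappa i}\ge0$, and $e_{\kappa b}\ge1$.

Substitute, with $s\times s$ blocks,

$$
X_\kappa=\begin{bmatrix}I&\varepsilon A_\kappa&0\\0&I&\varepsilon B_\kappa\\ \varepsilon C_\kappa&0&I\end{bmatrix}.
$$

Then $\Delta_i=1$ for $i\le2s$, and a Schur complement gives

$$
\Delta_{2s+j}=1+\varepsilon^3\sum_{l\le j}(C_\kappa A_\kappa B_\kappa)_{ll}+O(\varepsilon^6).
$$

In the limit of $(Q_0-1)/\varepsilon^3$, the entry $(C_\kappa A_\kappa B_\kappa)_{ll}$ has coefficient $\sum_{j\ge l}e_{\kappa,2s+j}>0$. Rescaling the rows of $C_\kappa$ shows that

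$$
f:=\sum_\kappa\operatorname{tr}(C_\kappa A_\kappa B_\kappa)\in\mathcal P.
$$

By Baur–Strassen, the gradient of each polynomial approximating $f$ can be computed with $12R$ multiplications. The quadratic parts of its components thus lie in the span of $12R$ products of two linear forms. Each such product contributes rank at most two to the part that is bilinear in $A$ and $B$.

Passing to the limit, $\partial f/\partial C$ has border rank at most $24R$. This map consists of the $k$ independent products $A_\kappa B_\kappa$, so Schönhage's inequality applies. ∎

### E. Computational complexity

Combining Lemma 2 with (10) gives the lower bound.

**Theorem 2.** *Let $w=\min(n,T)\ge7$. Every exact algorithm for the tracking problem (8)–(9) has cost $\Omega(nTw^{\omega-2})$, with an absolute constant, in each of these cases:*

*(a) $T\ge n$, and the robot is any fully actuated tree of one-degree-of-freedom joints attached to a fixed base by a single joint;*

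*(b) $T$ is arbitrary, and the robot is a fully actuated planar revolute arm that tracks absolute link angles.*

**Remark 3.** Since $\theta$ can be arbitrarily close to $\omega$, Theorems 1 and 2 match up to a factor $w^\epsilon$. The algorithm only has to be correct on some open set of inputs. Complex and infinite weights enter solely through the polynomial identity (11).

## VI. The cost of feedback

### A. Problem formulation

Consider $n$ unit-mass carts on a rail, connected in series by actuated prismatic joints. Their positions are $y_i=q_1+\dots+q_i$, and they start at rest. With random pushes $d_{it}$ and $\tau_{n+1,t}:=0$,

$$
y_{it}-2y_{i,t-1}+y_{i,t-2}=\tau_{it}-\tau_{i+1,t}+d_{it}.
$$

The pushes are independent, with mean zero and given variances in $\{0,1\}$. The torque $\tau_t$ may depend on the state at step $t-1$. We minimize the expectation of (9) with $r=0$.

The optimal policy is the LQR feedback

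$$
\tau_{t+1}=K_tq_t+K_t'(q_t-q_{t-1}).
$$

Let $V_t(y_t,y_{t-1})$ be the deterministic optimal cost of the steps after $t$. By the standard LQR formula, each unit-variance push $d_{it}$ adds $V_t(e_i,0)$ to the optimal expected cost, together with the stage-$t$ state cost of $(e_i,0)$.

Take a simple graph on the vertices $1,\dots,\nu$, with adjacency matrix $A$, and set $n=T=4\nu+1$. After cart 1, place three copies of the vertex set, followed by $\nu$ spare carts.

For $1\le t\le\nu$, let $D_t^{(1)},D_t^{(2)},D_t^{(3)}$ be the diagonal 0–1 matrices marking the neighbors of vertex $t$ in the three copies. They are zero for all other $t$. The pushes at step $t$ have covariance $D_t^{(1)}$.

We first allow locked joints and zero weights, and remove both in Section VI-D. Weights that are not mentioned are zero. Below, $\mathrm{poly}$ denotes a polynomial in $n$ that does not depend on the small parameters $\delta$ and $\varepsilon$.

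### B. Storing the graph in the cost-to-go

During the last $3\nu$ steps, lock joints $2,\dots,n$. Assign one of these steps to each choice of a vertex $u$ and a pair $(j,l)\in\{(1,2),(2,3),(3,1)\}$.

At that step, give tracking weight one to $u$ in copy $j$ and to the neighbors of $u$ in copy $l$. Choose the tracking weight of cart 1 so that the weights sum to $\nu+1$.

In this phase the train can only translate. If it starts at $y$, a step with weight vector $\alpha$ contributes

$$
\min_\eta\sum_i\alpha_i(y_i+\eta)^2=y^\top\Big(\operatorname{diag}(\alpha)-\frac{\alpha\alpha^\top}{\nu+1}\Big)y .
$$

Summing gives the cost-to-go $y^\top Py$ after step $\nu+1$, with $P\succeq0$ and $\|P\|\le\mathrm{poly}$. For vertices $u$ and $v$ taken in two different copies, the corresponding entry is

$$
P_{uv}=-\frac{A_{uv}}{\nu+1}. \tag{15}
$$

### C. Querying one neighborhood per step

Fix $a,a'\in\{0,1\}$ and $0<\delta\le1/3$. For $0\le t\le\nu+1$, define

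$$
F_t:=\delta\big(2(\nu+1-t)I+aD_t^{(2)}+a'D_t^{(3)}\big).
$$

For $1\le t\le\nu+1$, let $E_t:=F_{t-1}-F_t$. Its diagonal entries lie in $\{\delta,2\delta,3\delta\}$, and they equal $2\delta$ on copy 1. At these steps use the velocity weights $\operatorname{diag}(\beta_t)=E_t^{-1}$.

Let $1\le t\le\nu$. Since $E_{t+1}+\dots+E_{\nu+1}=F_t$, the cheapest total displacement $g$ over the steps $t+1,\dots,\nu+1$ costs $g^\top F_t^{-1}g$. Minimizing $g^\top F_t^{-1}g+(y+g)^\top P(y+g)$ gives the cost-to-go matrix and the first optimal move:

$$
P_t=P(I+F_tP)^{-1},\qquad y_{t+1}-y_t=-E_{t+1}P_ty_t. \tag{16}
$$

For $\delta$ below a suitable inverse polynomial,

$$
P_t=P-PF_tP+PF_tPF_tP+O(\delta^3\,\mathrm{poly}).
$$

The alternating sum over the four choices of $(a,a')$ keeps only the terms that contain both $a$ and $a'$:

$$
\sum_{a,a'}(-1)^{a+a'}P_t=\delta^2\big(PD_t^{(2)}PD_t^{(3)}P+PD_t^{(3)}PD_t^{(2)}P\big)+O(\delta^3\,\mathrm{poly}).
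$$

Multiply by $D_t^{(1)}$ and take the trace. By (15), each of the two products gives $-(\nu+1)^{-3}$ times the number of ordered triangles among the neighbors of $t$.

Let $Z$ be the number of 4-cliques. Each has 24 orderings, so

$$
\sum_{a,a'}(-1)^{a+a'}\sum_{t=1}^{\nu}\operatorname{tr}\big(D_t^{(1)}P_t\big)
=-\frac{48\,\delta^2}{(\nu+1)^3}\,Z+O(\delta^3\,\mathrm{poly}). \tag{17}
$$

### D. Positive finite weights

Replace each lock by the joint-velocity weight $\varepsilon^{-2}$, and then add $\varepsilon\in(0,1)$ to every weight.

**Lemma 3.** Put $P_{\nu+1}:=P$. In the resulting problem, for $1\le t\le\nu+1$ and $\|y\|,\|y'\|\le1$,

$$
|V_t(y,y')-y^\top P_ty|\le\varepsilon\,\mathrm{poly}.
$$

*Proof.* The optimal trajectory of the locked problem has cost at most $\|P\|$. Its positions are at most $\mathrm{poly}$, because $\beta\ge1$ in the first phase and each later translation is minus a weighted mean of positions. Its torques are then also at most $\mathrm{poly}$. Using this trajectory in the new problem proves the upper bound on $V_t$.

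The optimal trajectory of the new problem therefore has cost at most $\mathrm{poly}$. Every formerly locked joint velocity is thus at most $\varepsilon\,\mathrm{poly}$, and every position with an original nonzero tracking weight is at most $\mathrm{poly}$.

Replace its last phase by the rigid motion with the same trajectory of cart 1. This changes each position, and hence the original tracking cost, by at most $\varepsilon\,\mathrm{poly}$. The result is feasible for the locked problem, which proves the lower bound. ∎

We can now recover the left-hand side of (17) in two ways.

*From the expected costs.* The pushes act only on copy 1, so their stage costs agree in all four instances and cancel. By Lemma 3, the alternating sum of the four optimal expected costs equals the left-hand side of (17) up to $\varepsilon\,\mathrm{poly}$.

*From the gains.* Let cart $i$ belong to copy 1, and take the resting state $y_t=y_{t-1}=e_i$. The next optimal position minimizes a quadratic whose matrix is at least $I$. By Lemma 3, its coefficients are within $\varepsilon\,\mathrm{poly}$ of those of the locked problem, and so is its minimizer. This state has $q_t=e_i-e_{i+1}$, so (16) gives

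$$
(e_i-e_{i+1})^\top K_t(e_i-e_{i+1})=-2\delta\,(P_t)_{ii}+O(\varepsilon\,\mathrm{poly}).
$$

Only the three central diagonals of $K_t$ are needed.

### E. Computational complexity

Choose $\delta$ as a fixed negative power of $n$ that makes the remainder in (17) smaller than $\delta^2/(\nu+1)^3$. Then choose $\varepsilon$ and the output tolerance as negative powers of $n$ that keep all other errors together below the same bound. Rounding recovers $Z$. All weights have $O(\log n)$ bits, and building the instances and processing the outputs takes $O(\nu^2)$ operations.

**Theorem 3.** *There is a constant $c_0$ with the following property. Consider the cart train with $T=n$ and positive rational weights of $O(\log n)$ bits. Suppose that an algorithm computes either*

*(a) the optimal expected cost, or*

*(b) the three central diagonals of all position gains $K_t$,*

*to additive error $n^{-c_0}$ in time $O(n^c)$, where $c\ge2$. Then, in the same machine model, the 4-cliques of a graph with $\nu$ vertices can be counted in time $O(\nu^c)$.*

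**Remark 4.** At $T=n$ the optimal trajectory has exponent $\omega$, and it costs $O(n^3)$ with ordinary multiplication. Under the clique hypotheses, tasks (a) and (b) have exponent at least $4\omega/3$, and at least 4 for combinatorial algorithms. The classical $O(n^4)$ Riccati recursion is then essentially optimal among combinatorial algorithms, even for the single number in (a).

## VII. Discussion and limitations

*Constants.* We have not implemented Algorithm 1. A cut through a spatial joint carries several six-dimensional quantities and their multipliers at every step. The crossover with a tuned Riccati solver may therefore lie beyond the size of current humanoids. Theorem 1 counts exact operations and makes no claim about rounding errors.

*Scope of the upper bound.* Terms that couple distant links, such as general self-collision costs, need not be local. Link-wise inequalities can be treated by an interior-point method, whose Newton systems are local. Theorem 1 bounds the cost of each iteration, not their number.

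*Scope of the lower bound.* Theorem 2 does not cover square roots or approximate solvers. For $T<n$ it is proved for planar arms and not for every tree.

There is a separate obstacle to nearly linear approximate solvers for (1). Take a rigidly translating spine at position $\eta_t$ that carries $n$ prismatic fingers, starting from zero. Impose the local constraints $q_{it}-q_{i,t-1}=B_{it}\eta_t$ on the fingers, and $q_{iT}=r_i$. With $T=n$, the feasible motions are exactly the solutions of the arbitrary dense system $B\eta=r$. Approximating the trajectory thus includes approximately solving dense linear systems.

*DDP and iLQR.* Theorem 3 applies to any implementation that forms the gains to the stated accuracy. It does not exclude a faster closed-loop rollout that applies the gains without forming them.

## VIII. Conclusions and future work

### A. Conclusions

Solving the LQR problem along the links together with the LQR problem in time reduces an exact Newton step for a local problem from $O(TN^3)$ to $O(NT\min(N,T))$ operations. With fast matrix multiplication, the worst-case exponent is optimal among exact rational algorithms. The Riccati recursion returns the optimal trajectory and the feedback gains together. Under the clique hypotheses, these two outputs have polynomially different costs, already for a train of carts.

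### B. Future work

An implementation should reduce the interface dimension and measure the crossover on large biomechanical and multi-legged models. The main theoretical questions left open are the cost of a closed-loop rollout without explicit gains, and the exact exponent of feedback synthesis with fast matrix multiplication.

## References

[1] A. S. Sathya, H. Bruyninckx, W. Decré and G. Pipeleers, "Efficient constrained dynamics algorithms based on an equivalent LQR formulation using Gauss' principle of least constraint," arXiv:2310.00688, 2023.

[2] J. F. A. de O. Pantoja, "Differential dynamic programming and Newton's method," *Int. J. Control*, 1988.

[3] C. V. Rao, S. J. Wright and J. B. Rawlings, "Application of interior-point methods to model predictive control," *J. Optim. Theory Appl.*, 1998.

[4] D. Mayne, "A second-order gradient method for determining optimal trajectories of non-linear discrete-time systems," *Int. J. Control*, 1966.

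[5] L. Callens and W. Decré, "Exploiting micro-structure in the generalized Riccati recursion for optimal control," arXiv:2608.29238, 2026.

[6] M. Haas-Heger and J. van den Berg, "Square root Gauss-Newton iLQR," arXiv:2609.21053, 2026.

[7] M. Cantoni, F. Farokhi, E. Kerrigan and I. Shames, "Structured computation of optimal controls for constrained cascade systems," *Int. J. Control*, 2020.

[8] M. Xie, A. Escontrela and F. Dellaert, "A factor-graph approach for optimization problems with dynamics constraints," arXiv preprint, 2020.

[9] J. Brüdigam and Z. Manchester, "Linear-quadratic optimal control in maximal coordinates," *Proc. ICRA*, 2021.

[10] A. George, "Nested dissection of a regular finite element mesh," *SIAM J. Numer. Anal.*, 1973.

[11] R. J. Lipton, D. J. Rose and R. E. Tarjan, "Generalized nested dissection," *SIAM J. Numer. Anal.*, 1979.

[12] A. George and E. Ng, "On the complexity of sparse QR and LU factorization of finite-element matrices," *SIAM J. Sci. Stat. Comput.*, 1988.

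[13] N. Alon and R. Yuster, "Matrix sparsification and nested dissection over arbitrary fields," *J. ACM*, 2013.

[14] J. Albersmeyer and M. Diehl, "The lifted Newton method and its application in optimization," *SIAM J. Optim.*, 2010.

[15] S. Alstrup, J. Holm, K. de Lichtenberg and M. Thorup, "Maintaining information in fully dynamic trees with top trees," *ACM Trans. Algorithms*, 2005.

[16] A. J. Hoffman, M. S. Martin and D. J. Rose, "Complexity bounds for regular finite difference and finite element grids," *SIAM J. Numer. Anal.*, 1973.

[17] R. Andrews, "On matrix multiplication and polynomial identity testing," *Proc. FOCS*, 2022.

[18] R. Andrews and M. A. Forbes, "Ideals, determinants, and straightening: Proving and using lower bounds for polynomial ideals," *Proc. STOC*, 2022.

[19] C. Musco, P. Netrapalli, A. Sidford, S. Ubaru and D. P. Woodruff, "Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness," *Proc. ITCS*, 2018.

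[20] P. Bürgisser, M. Clausen and M. A. Shokrollahi, *Algebraic Complexity Theory*. Springer, 1997.

[21] W. Baur and V. Strassen, "The complexity of partial derivatives," *Theoret. Comput. Sci.*, 1983.

[22] A. Schönhage, "Partial and total matrix multiplication," *SIAM J. Comput.*, 1981.

[23] A. Borel, *Linear Algebraic Groups*, 2nd ed. Springer, 1991.

[24] A. Abboud, A. Backurs and V. Vassilevska Williams, "If the current clique algorithms are optimal, so is Valiant's parser," *SIAM J. Comput.*, 2018.
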